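# When a Better Expert Makes a Worse Team: Monotone Policy Learning With Deferral Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When a policy with deferral is learned from observational data, the expert who receives the deferred cases is also the one who produced the training data. We ask whether correcting some of this expert's mistakes can make the team worse. Under the marginal sensitivity model with any $\Lambda>1$, this is essentially unavoidable for continuous outcomes. An algorithm that never backfires in this way does no better, on logs from an unconfounded expert, than it would with the recorded treatments shuffled. We determine the optimal trade-off between backfire and regret up to universal constants. With $\omega=1-1/\Lambda$, limiting the backfire to $\epsilon\le\omega$ costs regret of order $\epsilon\exp(\omega/2\epsilon)$, until the regret saturates. The exponent doubles if the team must also be no worse than the expert. Binary outcomes are the exception. There, a closed-form deferral rule never backfires, is never worse than the expert, and has the optimal regret $\omega$. Without deferral, never backfiring costs regret exactly $1/4$, however weak the confounding.

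## 1 Introduction

A treatment policy learned from clinical records can be harmful when the clinicians acted on information that the records omit. Ghoummaid and Shalit [2024] and Gao and Yin [2023] address this by letting the policy return cases to the clinician. The former's method, CARED, builds the costs of acting and deferring from bounds on the potential outcomes. The guarantees in both works concern one fixed expert.

Experts do not stay fixed: they are trained and they gain experience. In supervised learning to defer, this can only help the optimal team. The machine's options are unchanged, and the fallback has improved. In the causal problem the expert also writes the log, so a change in the expert changes what the machine can conclude.

We ask whether a learner can guarantee that a better expert yields a team that is at least as good. We use a strict notion of "better": the new expert differs from the old one only by correcting mistakes, so no patient is worse off. If the team's value falls nonetheless, we say that the correction *backfires*. A learner that backfires can turn a successful training program into a loss, and it gives a well-meaning expert a reason to keep making known mistakes.

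We show that CARED backfires on a population with three types of patients. We then prove that, for continuous outcomes, so does every algorithm that profits from seeing the treatments. We give randomized policies that limit the backfire, and prove that their regret is optimal up to constants. Finally, we show that for binary outcomes the backfire can be removed at no cost in worst-case regret, and that deferral is necessary for this.

## 2 Related work

Kallus and Zhou [2021] and Hess et al. [2025] learn policies without deferral under the sensitivity model of Tan [2006]. Sharp bounds in this model are due to Dorn and Guo [2023], and Oprescu et al. [2023] estimate their conditional versions. Jesson et al. [2021] defer when the sign of the effect is undetermined. The works closest to ours are Ghoummaid and Shalit [2024] and Gao and Yin [2023], which bring learning to defer [Mozannar and Sontag, 2020] to this model. To our knowledge, no earlier work bounds how the learned team responds to an improvement of the logging expert.

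Other failures of monotonicity are known in prediction. A more accurate model can hurt a team by breaking the human's expectations [Bansal et al., 2019], and additional experts can cause underfitting [Liu et al., 2026]. Mou et al. [2026] track a drifting expert when labels are observed. Peng et al. [2024] prove that a reliable deterministic combination of calibrated forecasts must essentially always defer to one agent. Our Theorem 1 reaches a conclusion of similar form, but its cause is confounding, and it persists when the joint law of covariates, actions and outcomes is known. By contrast, monotonicity in the sample size is achievable in classification [Bousquet et al., 2022].

We borrow three ideas. Our examples move patients between groups so as to change the group means, as in the Will Rogers phenomenon [Feinstein et al., 1985]. Our lower bounds chain neighboring inputs, as in group privacy [Dwork and Roth, 2014]. Our binary rule has the form of inverse gap weighting [Abe and Long, 1999].

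## 3 Setup

A **population** $W$ is a law of $(X,U)$, where $X$ is observed and $U$ includes the potential outcomes $Y(0),Y(1)\in[0,1]$. Higher outcomes are better. An **expert** is a function $p(x,u)\in(0,1)$, the probability of choosing $A=1$. Together they produce a **log** $P$, the law of $(X,A,Y)$ with $Y=Y(A)$. The log determines

$$e(x)=P(A=1\mid x),\qquad \mu_a(x)=\mathbb E[Y\mid x,A=a],\qquad m(x)=\mathbb E[Y\mid x].$$

**Assumption 1** (Marginal sensitivity model). For a fixed $\Lambda>1$,

$$\Lambda^{-1}\le \frac{p(x,u)}{1-p(x,u)}\Big/\frac{e(x)}{1-e(x)}\le\Lambda .$$

We call such experts **admissible**, and we set $\omega=1-1/\Lambda$. The conditional average potential outcome (CAPO) is $v_a(x)=\mathbb E[Y(a)\mid x]$. Its sharp bounds $Y^\pm(x,a)$ are its extreme values over all populations and admissible experts with log $P$.

A **policy** $\pi=(\pi_0,\pi_1,\pi_\perp)$ gives, for each $x$, the probabilities of the two actions and of deferral. Its value is $V(\pi)=\mathbb E[\pi_0v_0+\pi_1v_1+\pi_\perp m]$.

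A **learner** $\mathcal A$ is any map from logs to policies. The **team value** is $T(W,p)=V(\mathcal A(P))$. Any randomized algorithm trained on $N$ independent records defines a learner, by averaging its output over the training randomness, and $T$ is then its expected value. We call these learners **sample-based**. They are $N$-Lipschitz in the total variation distance between logs.

**Definition 1** (Correction). An expert $p'$ *corrects* $p$ if $p'\ge p$ where $Y(1)>Y(0)$, $p'\le p$ where $Y(1)<Y(0)$, and $p'=p$ elsewhere.

**Definition 2.** With all experts admissible, the **backfire** and **regret** of a learner are

$$B=\sup_{W,\ p'\text{ corrects }p}\big\{T(W,p)-T(W,p')\big\},\qquad R=\sup_{W,p}\big\{\mathbb E\max(v_0,v_1)-T(W,p)\big\}.$$

The learner is **monotone** if $B=0$. It is **safe** if $T(W,p)\ge\mathbb E[m]$ always holds.

Safety compares the team with the expert, and regret compares it with the best machine-only policy. If $\Lambda$ were $1$, choosing $\arg\max_a\mu_a$ would be safe and monotone, with zero regret.

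## 4 CAPO-Based Policies Backfire

CARED charges $C(a)=Y^+(x,1-a)-Y^-(x,a)$ for action $a$. Its conservative deferral cost has conditional mean $C_\perp=eY^-(x,0)+(1-e)Y^-(x,1)-m$. With exact bounds and an unrestricted policy class, it selects the smallest of these three costs.

Let $\Lambda=2$, and let $X$ be constant. Half of the patients have $(Y(0),Y(1))=(0,0.1)$, a quarter have $(0,1)$, and a quarter have $(1,1)$. The first expert treats everyone with probability $0.2$. The second raises this to $0.4$ for the first group, who have a poor prognosis but do benefit. This is a correction, and its odds ratios $14/9$ and $7/12$ are admissible.

| | First expert | Corrected expert |
|---|---|---|
| Expert's value | 0.31 | 0.32 |
| Bounds on $v_1$ | [0.370, 0.730] | [0.295, 0.610] |
| Bounds on $v_0$ | [0.225, 0.300] | [0.243, 0.371] |
| $C(1),\ C(0),\ C_\perp$ | −0.070, 0.505, 0.031 | 0.076, 0.367, −0.041 |
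| CARED's choice | treat | defer |
| Team value | 0.55 | 0.32 |

The expert gains $0.01$ and the team loses $0.23$, because treating more of the sickest patients makes the treatment look worse. The same happens to the policy that acts when the two intervals are disjoint, and to the policy that maximizes the worst-case value.

## 5 Method

These policies switch abruptly between acting and deferring. We instead let the probability of acting grow gradually with the evidence. Section 5.1 treats bounded outcomes, and Section 5.2 treats binary outcomes.

### 5.1 Logarithmic policies

Fix a tolerance $\epsilon\ge0$, and let $t_a=-C(a)$ be the guaranteed advantage of action $a$ over the other action. A change of expert can move $t_a$ by at most $\omega$. The stakes are about $t_a$, so the probability of acting should have slope about $\epsilon/(\omega t_a)$. The **safe logarithmic policy** is

$$\pi_a=\min\Big\{1,\ \frac\epsilon\omega\log^+\frac{t_a+3\omega}{4\omega}\Big\},\qquad \pi_\perp=1-\pi_0-\pi_1. \tag{1}$$

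At most one of $\pi_0,\pi_1$ is positive. When safety is not required, we use the midpoint $t=(t_1-t_0)/2$ and set

$$\pi_1=\operatorname{clip}_{[0,1]}\Big(\frac12+\frac\epsilon\omega\operatorname{sgn}(t)\log\Big(1+\frac{|t|}{\omega}\Big)\Big),\qquad\pi_0=1-\pi_1. \tag{2}$$

### 5.2 A policy for binary outcomes

For binary outcomes, a correction turns a failure in one arm into a success in the other. Neither arm mean can fall, which excludes the mechanism of Section 4. Let $s_a=\mu_a/\Lambda-m$. The **inverse gap policy** is

$$\pi_a=\frac{s_a^+}{s_a^++\omega},\qquad \pi_\perp=1-\pi_0-\pi_1. \tag{3}$$

As the expert improves, this policy hands cases back slowly enough that the improvement pays for them.

## 6 Theoretical Guarantees

In 6.1 we show that exact monotonicity prevents learning with continuous outcomes. In 6.2 we determine the cost of approximate monotonicity. We treat binary outcomes in 6.3 and estimation error in 6.4. All proofs are in Appendix A.

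### 6.1 Monotone Learners Cannot Use the Treatments

The **shuffled log** $P^\circ$ keeps $(X,Y)$ and redraws $A$ independently from $\operatorname{Bernoulli}(e(X))$. It contains no association between treatment and outcome given $X$. Define

$$\Gamma_P(\pi)=\mathbb E\Big[\sum_{a\in\{0,1\}}\pi_a(\mu_a-m)\Big].$$

This is the true gain of $\pi$ over the expert whenever the expert behind $P$ is unconfounded. We call $P$ **$\kappa$-regular**, for $\kappa\in(0,1/2]$, if $Y\mid X$ has no atoms and $\kappa\le P(A=1\mid X,Y)\le1-\kappa$.

**Theorem 1** (Shuffling). *Let $P$ be $\kappa$-regular. Set $n=\lceil4/(\kappa^2\omega)\rceil$ and $H_n=\sum_{i\le n}1/i$.*

*(a) Every sample-based learner satisfies*
$$\Gamma_P(\mathcal A(P))\le\Gamma_P(\mathcal A(P^\circ))+nH_nB.$$

*(b) Every safe learner satisfies $\Gamma_P(\mathcal A(P))\le nH_nB$. If it is also monotone, then $\mathcal A(P)$ defers almost everywhere.*

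The theorem holds at every regular log, however large the treatment effect. Part (a) does not depend on the sample size.

**Corollary 1.** *The least regret of a monotone sample-based learner is $1/2$, attained by a fair coin. Every safe monotone learner has regret $1$.*

### 6.2 The Price of a Small Backfire

Let $R^*(\epsilon)$ be the infimum of the regret over all learners with $B\le\epsilon$. Let $R^*_{\rm safe}(\epsilon)$ be the same infimum over safe learners. Define

$$\Phi_b(\epsilon)=\max_{\omega\le l\le1}\ l\Big(b-\frac\epsilon\omega\log\frac l\omega\Big).$$

**Theorem 2** (Optimal trade-off). *For every $\Lambda>1$ and $\epsilon\ge0$,*

$$\frac{\Phi_{1/2}(\epsilon)}{220}\le R^*(\epsilon)\le2\,\Phi_{1/2}(\epsilon),\qquad \frac{\Phi_1(\epsilon)}{220}\le R^*_{\rm safe}(\epsilon)\le4\,\Phi_1(\epsilon).$$

*Policies (2) and (1), respectively, attain the upper bounds.*

Maximizing over $l$ gives

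$$\Phi_b(\epsilon)=\begin{cases}b\omega,&\epsilon\ge b\omega,\\[2pt] \epsilon\exp(b\omega/\epsilon-1),& \dfrac{b\omega}{1+\log(1/\omega)}\le\epsilon\le b\omega,\\[8pt] b-(\epsilon/\omega)\log(1/\omega),&\text{otherwise.}\end{cases}$$

A learner with no constraint on its backfire can have regret of order $\omega$. In the middle range, reducing a safe learner's backfire to $\omega/k$ multiplies its regret by a factor of order $\exp(k)/k$. Dropping safety halves the exponent.

### 6.3 Binary Outcomes

In this subsection, Definition 2 is restricted to populations whose outcomes lie in the stated set.

**Theorem 3** (Deferral restores monotonicity). *Let the outcomes lie in $\{0,1\}$, and let $\Lambda>1$.*

*(a) Policy (3) is safe and monotone, and its regret is at most $\omega$.*

*(b) Every safe learner, monotone or not, has regret at least $\omega$.*

*(c) The least regret of a monotone learner that never defers is exactly $1/4$.*

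The value $1/4$ is attained by the rule of Manski [2007], which assumes nothing about confounding. A monotone learner that cannot defer therefore gets no minimax benefit from the sensitivity model. One that can defer has regret tending to zero as $\Lambda\to1$. A third outcome value removes this possibility for safe learners.

**Proposition 1.** *Let the outcomes lie in $\{0,z,1\}$ with $0<z<1$. For every $\Lambda>1$, every safe monotone learner has regret at least $1-z$.*

### 6.4 Estimated Bounds

Although our safe policies become steep as $\omega\to0$, their values remain stable under estimation error.

**Proposition 2.** *Let $\hat\pi$ be policy (1), with $\epsilon\le\omega$, computed from estimates $\hat Y^-\le\hat Y^+$. Then*
$$|V(\hat\pi)-V(\pi)|\le2\sum_a\mathbb E|\hat t_a-t_a|.$$
*For policy (3), computed from estimates with $\hat m\ge\min_a\hat\mu_a\ge0$, the bound is $\sum_a\mathbb E|\hat s_a-s_a|$.*

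Thus safety, regret and backfire each deteriorate by at most a constant times the $L_1$ estimation error on the logs involved.

## 7 Discussion

Being at least as good as the current expert does not ensure that a team benefits when the expert improves. For continuous outcomes the two guarantees together force the learner to always defer on regular logs, and approximating the second has an exponential price. For binary outcomes they are compatible, and deferral is what makes this possible. This is a reason to defer that is separate from the expert's private information: the expert's progress offsets the losses caused by changes in the log.

**Limitations and future work** Our learners see only the current expert's log. Keeping earlier logs, or adding randomized data, may permit stronger guarantees. Theorem 2 is most informative when $\Lambda$ is close to $1$, and we have not optimized its constants. Its lower bound uses small propensities. Theorem 1 shows that backfire persists under overlap, but the exact exponent in that case remains open. We have not measured how often backfire occurs in practice.

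## References

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

G. Bansal, B. Nushi, E. Kamar, D. S. Weld, W. S. Lasecki, and E. Horvitz. Updates in human-AI teams: Understanding and addressing the performance/compatibility tradeoff. *AAAI*, 2019.

O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer. Monotone learning. *COLT*, 2022.

J. Dorn and K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*, 2023.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

A. R. Feinstein, D. M. Sosin, and C. K. Wells. The Will Rogers phenomenon. *New England Journal of Medicine*, 1985.

R. Gao and M. Yin. Confounding-robust policy improvement with human-AI teams. arXiv:2310.08824, 2023.

M. Ghoummaid and U. Shalit. When to act and when to ask: Policy learning with deferral under hidden confounding. *NeurIPS*, 2024.

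K. Hess, D. Frauen, V. Melnychuk, and S. Feuerriegel. Efficient and sharp off-policy learning under unobserved confounding. arXiv:2502.13022, 2025.

A. Jesson, S. Mindermann, Y. Gal, and U. Shalit. Quantifying ignorance in individual-level causal-effect estimates under hidden confounding. *ICML*, 2021.

N. Kallus and A. Zhou. Minimax-optimal policy learning under unobserved confounding. *Management Science*, 2021.

S. Liu, Y. Cao, L. Feng, B. An, and L. Ong. When more experts hurt: Underfitting in multi-expert learning to defer. arXiv:2602.17144, 2026.

C. F. Manski. Minimax-regret treatment choice with missing outcome data. *Journal of Econometrics*, 2007.

Z. Mou, A. Wynn, and E. Nalisnick. Learning to defer under expert drift. arXiv:2611.26440, 2026.

H. Mozannar and D. Sontag. Consistent estimators for learning to defer to an expert. *ICML*, 2020.

M. Oprescu, J. Dorn, M. Ghoummaid, A. Jesson, N. Kallus, and U. Shalit. B-learner: Quasi-oracle bounds on heterogeneous causal effects under hidden confounding. *ICML*, 2023.

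K. Peng, N. Garg, and J. Kleinberg. A no free lunch theorem for human-AI collaboration. arXiv:2411.15230, 2024.

Z. Tan. A distributional approach for causal inference using propensity scores. *JASA*, 2006.

## A Proof of Main Theorems

We suppress $x$ where possible. Write $\tau=v_1-v_0$, $\rho_a=\mathbb E[Y(a)\mid x,A=1-a]$ and $\sigma_a^2=\operatorname{Var}(Y\mid x,A=a)$. Also set

$$u_a=v_a-m=P(A\ne a\mid x)\,(\rho_a-\mu_{1-a}). \tag{4}$$

### A.1 Preliminaries

**Lemma 1.**

*(i) For an admissible expert, $\rho_a\le\Lambda\mu_a$, and $\mu_a,\rho_a,v_a,Y^\pm(x,a)$ all lie in $[\mu_a/\Lambda,\ \mu_a/\Lambda+\omega]$. Also $Y^-(x,a)\le\mu_a\le Y^+(x,a)$. The interval $[t_1,-t_0]$ contains $\tau$ and has length at most $\omega$.*

*(ii) An expert with $|p-e|\le\omega e(1-e)$ is admissible.*

*(iii) If $\mathcal A$ is safe and $\pi=\mathcal A(P)$, then*
$$\Gamma_P(\pi)\ge\frac\omega2\,\mathbb E\Big[\sum_a\pi_a\,P(A\ne a\mid X)\,\sigma_a^2\Big].$$

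*Proof.* (i) By Bayes' rule, the odds ratio in Assumption 1 is the likelihood ratio of $U$ given $(x,A=1)$ to $U$ given $(x,A=0)$. So the law of $Y(a)$ given $A=1-a$ lies between $1/\Lambda$ and $\Lambda$ times its law given $A=a$. The upper comparison gives $\rho_a\le\Lambda\mu_a$. The lower one leaves mass $\omega$ undetermined, which places $\rho_a$ in the stated interval.

That interval also contains $\mu_a$, and hence $v_a=P(A=a\mid x)\mu_a+P(A\ne a\mid x)\rho_a$. This formula shows that the two CAPO intervals have lengths at most $(1-e)\omega$ and $e\omega$. They contain $\mu_a$ because every log can be produced by an unconfounded expert.

(ii) The largest admissible value of $p-e$ is $(\Lambda-1)e(1-e)/(1+(\Lambda-1)e)$, which is at least $\omega e(1-e)$. The lower side is symmetric.

(iii) Let $F_a$ be the law of $Y$ given $(x,A=a)$, and let $f_a(y)=1-\frac\omega2(y-\mu_a)$. Draw $(X,A,Y)$ from $P$ and set $Y(A)=Y$. Given $(X,A)$, draw $Y(1-A)$ independently from $f_{1-A}\,dF_{1-A}$.

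With $U=(Y(0),Y(1))$, the likelihood ratio is $f_0(Y(0))/f_1(Y(1))$. It is admissible because $(1+\omega/2)/(1-\omega/2)\le\Lambda$. In this population, $v_a=\mu_a-\frac\omega2P(A\ne a\mid x)\sigma_a^2$. Safety gives $\mathbb E\sum_a\pi_a(v_a-m)\ge0$, which is the claim. □

### A.2 Proof of Theorem 1

We move from $P$ to a log near $P^\circ$ by $n$ corrections, each of negligible value.

**The logs.** Fix $x$. The quantile function $Q_x$ of $Y$ under $P$ is strictly increasing on $(0,1)$, since there are no atoms. We describe the outcome $Q_x(r)$ by its rank $r$. Let $g_0(a,r)$ be the density of action and rank under $P$. Under $P^\circ$ this density is $g^\circ(a,r)=P(A=a\mid x)$. Both are at least $\kappa$.

For $\delta\in(0,1)$ and $0\le j\le n$, define

$$h_a(r)=\big(g_0(a,r)-g^\circ(a,r)\big)^+\,\mathbb I_{0<r<1-\delta},$$
$$g_j(a,r)=g_0(a,r)+\frac jn\big(h_{1-a}(r-\delta)-h_a(r)\big).$$

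Each $g_j$ is a probability density, and $g_j\ge\min(g_0,g^\circ)\ge\kappa$. With the original law of $X$, it defines a log $P_j$ with propensity $e_j\in[\kappa,1-\kappa]$.

**The corrections.** For $j<n$ we build a population $W_j$. For each $a$ and each $r\in(0,1-\delta)$, include with density $\kappa/2$ a type $(a,r)$. Its rank is $r$ under action $a$, and $r+\delta$ under action $1-a$.

These types contribute density at most $\kappa$ to the rank of each potential outcome. Since $g_j(a,\cdot)/P_j(A=a\mid x)\ge\kappa$, we can give the remaining patients independent ranks so that the rank of $Y(a)$ has exactly this density. The unconfounded expert $p_j=e_j$ then has log $P_j$.

Let $p_j'$ lower the probability of action $a$ on type $(a,r)$ by $2h_a(r)/(n\kappa)$. This is a correction. It moves density $h_a(r)/n$ from $(a,r)$ to $(1-a,r+\delta)$, so its log is $P_{j+1}$.

Since $h_0\le e$ and $h_1\le1-e$, the values of $p_j'$ lie in an interval that contains $e_j$ and has length

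$$\frac2{n\kappa}\le\frac{\kappa\omega}2\le\omega e_{j+1}(1-e_{j+1}).$$

This interval lies in $(0,1)$ and contains the mean $e_{j+1}$. So $p_j'$ is admissible by Lemma 1(ii).

**Telescoping.** Let $\delta\to0$ with $n$ fixed. By continuity of translation in $L_1$ and dominated convergence in $x$, the log $P_j$ tends in total variation to $(1-j/n)P+(j/n)P^\circ$. Its conditional mean tends to $m$, and its arm means tend to $m+(1-j/n)(\mu_a-m)$, in $L_1(P_X)$.

Hence in $W_j$, with either expert and uniformly over policies,

$$V(\pi)=\mathbb E[m]+(1-j/n)\,\Gamma_P(\pi)+o(1).$$

Writing $\pi^j=\mathcal A(P_j)$, we get $(1-j/n)\big(\Gamma_P(\pi^j)-\Gamma_P(\pi^{j+1})\big)\le B+o(1)$. Dividing by $1-j/n$ and summing over $j<n$ gives

$$\Gamma_P(\mathcal A(P))\le\Gamma_P(\pi^n)+nH_nB+o(1). \tag{5}$$

For a sample-based learner, $\pi^n\to\mathcal A(P^\circ)$ uniformly. This proves (a).

For (b), let $\sigma^2(x)=\operatorname{Var}_P(Y\mid x)>0$. Each arm law of $P_j$ is at least $\kappa$ times the law of $Y\mid x$ under $P$, so its variance is at least $\kappa\sigma^2$. Lemma 1(iii) gives

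$$\Gamma_{P_j}(\pi^j)\ge\tfrac12\omega\kappa^2\,\mathbb E\big[(1-\pi^j_\perp)\sigma^2\big]. \tag{6}$$

At $j=n$ the left side tends to zero. So $1-\pi_\perp^n\to0$ in probability, and $\Gamma_P(\pi^n)\to0$. Now (5) gives the bound in (b). If $B=0$, this bound and (6) at $j=0$ give $\pi^0_\perp=1$ almost everywhere. □

*Proof of Corollary 1.* Let $X$ be constant, and let $Y$ be uniform on $[0,\gamma]\cup[1-\gamma,1]$. Let $P(A=1\mid Y)$ be $\gamma$ on the lower piece and $1-\gamma$ on the upper piece. Take the expert to be unconfounded.

Exchanging the action labels preserves $P^\circ$ and negates $\Gamma_P$. By Theorem 1(a), on one of these two logs a monotone sample-based learner has value at most $m=1/2$. Meanwhile $\max_av_a\to1$ as $\gamma\to0$. A fair coin is monotone and has regret at most $1/2$.

For safe learners, give the upper piece mass $\sqrt\gamma$ instead. Then $m\to0$ and $v_1\to1$, while the learner defers by Theorem 1(b). □

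### A.3 Proof of Theorem 2

**Upper bound for (2).** Fix $W$ and $x$. By Lemma 1(i), every admissible expert gives $|t-\tau|\le\omega/2$. On this interval $\omega+|t|\ge|\tau|$, so for $\tau\ne0$ the slope of (2) is at most $\epsilon/(\omega|\tau|)$. The conditional value $v_0+\pi_1\tau$ therefore varies by at most $\epsilon$.

If $|\tau|\le\omega$, the conditional regret is at most $\omega\le2\Phi_{1/2}$. Otherwise $t$ has the sign of $\tau$, and the regret is at most

$$|\tau|\Big(\frac12-\frac\epsilon\omega\log\frac{|\tau|}\omega\Big)^+\le\Phi_{1/2}.$$

**Upper bound for (1).** Lemma 1(i) gives

$$t_a-\omega\le\rho_a-\mu_{1-a}\le t_a+2\omega. \tag{7}$$

If $\pi_a>0$, then $t_a>\omega$, so $0<u_a\le t_a+2\omega$ by (4) and (7). This proves safety.

Fix $x$, and assume by symmetry that $\tau\ge0$. Then $\pi_0=0$ for every admissible expert. Use primes for a corrected expert, so that $m'\ge m$. The conditional team value falls by

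$$(\pi_1-\pi_1')u_1-(1-\pi_1')(m'-m)\le(\pi_1-\pi_1')u_1 .$$

If $u_1\le0$, then $u_1'\le0$, and both probabilities vanish. So a fall requires $u_1>0$ and $\pi_1>\pi_1'$. In that case $t_1>\omega$ and $t_1'\ge\tau-\omega\ge t_1-\omega$. The slope of (1) on $[t_1-\omega,t_1]$ is at most $\epsilon/(\omega(t_1+2\omega))$, so the fall is at most $\epsilon$.

The conditional regret is $(1-\pi_1)u_1$. If $u_1\le4\omega$, this is at most $4\Phi_1$. Otherwise $t_1+3\omega\ge u_1$, and the regret is at most

$$u_1\Big(1-\frac\epsilon\omega\log\frac{u_1}{4\omega}\Big)^+\le4\Phi_1 .$$

**Lower bounds: construction.** Take a learner with $B\le\epsilon$. Set $b=1$ for the safe bound and $b=1/2$ for the general bound. Let $X$ be constant and fix $n\ge1$. Below, $o(1)$ refers to $z,\zeta\downarrow0$. For binary $U=(D_0,D_1)$, set

$$Y(0)=(1-z)D_0,\qquad Y(1)=z+(1-z)D_1. \tag{8}$$

Let $q_j=1-\frac12\exp(-2\omega j)$ and $\zeta_j=\zeta(1-q_j)/q_j$, for $0\le j\le n$. With $D=D_A$, define the log $P_j$ by

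$$P_j(D=1)=\tfrac12,\qquad P_j(A=1,D=1)=\zeta,\qquad P_j(A=1,D=0)=\zeta_j .$$

For $w\in[1/2,1)$, let $W(w)$ be the population with $D_0\le D_1$ and

$$\Pr(D_1=1)=w,\qquad \Pr(D_0=1)=\frac{1/2-\zeta}{1-\zeta/w}\le w.$$

Let the expert $p_{w,j}$ treat with probability $\zeta/w$ if $D_1=1$, and $\zeta_j/(1-w)$ if $D_1=0$. Its log is $P_j$. Its odds ratios tend to $q_j/w$ and $(1-q_j)/(1-w)$. Since $(1-\omega,1+\omega)\subset(1/\Lambda,\Lambda)$, it is admissible for small $\zeta$ whenever

$$|q_j-w|<\omega(1-w). \tag{9}$$

In $W(w)$, both $v_0$ and $m$ are $1/2+o(1)$, and $v_1=w+o(1)$. Let $\alpha_j$ be the probability that $\mathcal A(P_j)$ selects action 1. The team value is then $\frac12+\alpha_j(w-\frac12)+o(1)$.

**Lower bounds: the chain.** Let $w_j=(q_{j-1}+q_j)/2$. Both $q_{j-1}$ and $q_j$ are at distance $(1-w_j)\tanh\omega$ from $w_j$, so both satisfy (9). In $W(w_j)$, the expert $p_{w_j,j-1}$ corrects $p_{w_j,j}$: it treats more patients with $D_1=0$, each of whom gains $z$. Therefore

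$$(\alpha_j-\alpha_{j-1})(w_j-\tfrac12)\le\epsilon+o(1).$$

We have $w_1-\frac12=\frac14(1-\exp(-2\omega))$, and $w_j\ge q_{j-1}$ for $j\ge2$. The inequality $1/(1-\exp(-y))\le1+1/y$ gives

$$\sum_{j=1}^n\frac\omega{w_j-1/2}\le2+2\omega(n+1)+H_{n-1}.$$

Suppose $n\omega\le\exp(-4)$. Then this sum is at most $4+\log n$, and $q_n-\frac12\ge n\omega/2$. The regret in $W(q_n)$ with log $P_n$ is $(q_n-\frac12)(1-\alpha_n)+o(1)$. Hence

$$R\ge\frac{n\omega}2\Big(1-\alpha_0-\frac\epsilon\omega(4+\log n)\Big)-o(1). \tag{10}$$

Also, $w=\frac12+\frac\omega4$ satisfies (9) for $j=0$. So, with no condition on $n\omega$,

$$R\ge\frac\omega4(1-\alpha_0)-o(1). \tag{11}$$

**Lower bounds: the first log.** Under $P_0$, $D$ is a fair coin independent of $A$. Thus $\Gamma_{P_0}=o(1)$ and $P_0(A=0)\sigma_1^2\to1/4$. For a safe learner, Lemma 1(iii) gives $\alpha_0=o(1)$.

For the general bound, we use (10) and (11) directly if $\alpha_0\le1/2$. Otherwise, replace $D_a$ by $1-D_a$ in (8). This leaves $P_0$ unchanged, and patients with $D_1=0$ still gain $z$ from treatment. The team value becomes $\frac12-\alpha_j(w-\frac12)+o(1)$, so the same argument applies to $1-\alpha_j$. In every case, (10) and (11) hold with $b$ in place of $1-\alpha_0$.

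Let $l$ attain $\Phi_b$, and put $c=\exp(4)$. If $l\ge c\omega$, take $n=\lfloor l/(c\omega)\rfloor$ in (10). Then $l/(2c)\le n\omega\le1/c$ and $4+\log n\le\log(l/\omega)$, so $R\ge\Phi_b/(4c)$. If $l<c\omega$, then $\Phi_b\le bc\omega$, and (11) gives the same bound. Finally, $4c<220$. □

### A.4 Proofs of Theorem 3 and Proposition 1

We use the following **elementary step** for constant $X$. Given a log, take independent potential outcomes distributed as its two arms, and the constant expert $e$. Raise the treatment probability by $d$ on a type $(Y(0),Y(1))=(y,y')$ with $y<y'$ and mass $M$. This correction moves mass $dM$ in the log from $(A,Y)=(0,y)$ to $(1,y')$. By Lemma 1(ii), it is admissible if $d\le\omega e'(1-e')$, where $e'$ is the new propensity.

*Proof of Theorem 3(a).* Fix $x$, and assume by symmetry that $v_1\ge v_0$. Suppose $s_0>0$. Then $\mu_0>m\ge\mu_1$, so $\mu_0>\Lambda m\ge\Lambda\mu_1\ge\rho_1$. By (4), $v_1<m<\mu_0/\Lambda\le v_0$, a contradiction. Hence $\pi_0=0$ for every admissible expert.

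Let $\ell=\mu_1/\Lambda$, which lies in $[v_1-\omega,v_1]$. The policy acts only if $m<\ell\le v_1$, so it is safe. Its conditional regret is

$$G(m,\ell)=\frac{\omega(v_1-m)}{\omega+(\ell-m)^+}\le\omega .$$

For $m\ge\ell$ this equals $v_1-m$. For $m<\ell$ it equals $\omega-\omega(\ell+\omega-v_1)/(\ell+\omega-m)$. Thus $G$ is nonincreasing in $m$. It is also nonincreasing in $\ell$, because its numerator is positive whenever $\ell>m$.

A correction weakly raises $P(A=a,Y=1\mid x)$ and weakly lowers $P(A=a,Y=0\mid x)$, for both $a$. So it lowers neither $m$ nor $\ell$, and it cannot increase $G$.

*Proof of Theorem 3(b).* Take the log with $e=\zeta$, $\mu_1=1/2$ and $\mu_0=1/(2\Lambda)+\zeta$, for small $\zeta$. Let $Y(0)$ be independent of $(A,Y(1))$. Both $\rho_1=1/(2\Lambda)$ and $\rho_1=1-1/(2\Lambda)$ are admissible, since $2-1/\Lambda\le\Lambda$.

In the first population $u_0,u_1<0$, so a safe learner defers on this log. In the second, deferring has regret $(1-\zeta)(\omega-\zeta)$. Let $\zeta\to0$.

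*Proof of Theorem 3(c).* Fix a small $\gamma>0$. For $0\le r\le r^*=\frac12-\gamma-\sqrt\gamma$, let $P_r$ give the cells $(A,Y)=(1,1),(1,0),(0,1),(0,0)$ the masses

$$\tfrac12-\gamma-r,\qquad\gamma,\qquad\tfrac12-\gamma,\qquad\gamma+r .$$

The log $P_0$ is invariant under exchanging the actions, so we may assume $\mathcal A(P_0)$ treats with probability at most $1/2$. The sign of $\mu_1-\mu_0$ is that of $r(\frac12-2\gamma-r)$, which is positive for $0<r\le r^*$.

All cells are bounded away from zero along this segment. So finitely many elementary steps on type $(0,1)$ lead from $P_{r^*}$ to $P_0$. Each step takes place in a population with $\tau>0$, where a learner that never defers has value $v_0+\pi_1\tau$. If the learner is monotone, no step can lower $\pi_1$. Hence $\mathcal A(P_{r^*})$ treats with probability at most $1/2$. As $\gamma\to0$, the unconfounded effect at $P_{r^*}$ tends to $1/2$, so $R\ge1/4$.

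Conversely, Manski's rule treats with probability $\theta=P(A=Y\mid x)$. Type $(0,1)$ always has $A=Y$, and type $(1,0)$ never does. Corrections affect only these types, so they preserve $\theta$, and the rule is monotone. The same observation gives $-(1-\theta)\le\tau\le\theta$. The regret is therefore at most $\theta(1-\theta)\le1/4$. □

*Proof of Proposition 1.* Fix $c\in(z,1)$, and let $\mu(r)=(1+rz)/(1+r)$. Choose $0<r_0<r^*$ with $\mu(r^*)=c$. For $r\in[r_0,r^*]$, let $P_r$ put masses $\zeta$, $\zeta r$ and $c$ on $(A,Y)=(1,1)$, $(1,z)$ and $(0,1)$, and the rest on $(0,0)$.

For small $\zeta$, an elementary step on type $(0,z)$ is admissible whenever $d\le\omega\zeta/2$. It increases $r$ by $dM/\zeta$, and $M$ is bounded below uniformly in $r$ and $\zeta$. So a grid $r_0<\dots<r_n=r^*$ that does not depend on $\zeta$ can be traversed by such steps.

Let $\alpha_j$ be the probability that $\mathcal A(P_{r_j})$ selects action 1. In the population of step $j$, a policy has value $c+\pi_1(\mu(r_j)-c)+o(1)$ as $\zeta\to0$. Monotonicity gives $\alpha_j\le\alpha_{j+1}+o(1)$, and Lemma 1(iii) gives $\alpha_n=o(1)$. Hence $R\ge\mu(r_0)-c$. Let $r_0\to0$ and then $c\to z$. □

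### A.5 Proof of Proposition 2

The conditions on the estimates ensure that at most one $\hat\pi_a$ is positive, so $\hat\pi$ is a policy. We have $V(\hat\pi)-V(\pi)=\mathbb E\sum_a(\hat\pi_a-\pi_a)u_a$, and we bound each term in absolute value.

For (1), let $\Delta=|\hat t_a-t_a|$. If $u_a<0$, then $\pi_a=0$, and a nonzero term requires $\hat t_a>\omega$. By (4) and (7), $|u_a|\le\omega-t_a\le\Delta$. If $u_a>0$, put $y=t_a+3\omega\ge u_a$. When $\Delta\ge y/2$, the term is at most $y\le2\Delta$. Otherwise the slope of (1) between $t_a$ and $\hat t_a$ is at most $2/y$, which again gives $2\Delta$.

For (3), Lemma 1(i) gives $s_a\le u_a\le s_a+\omega$. If $u_a<0$, a nonzero term requires $s_a<0<\hat s_a$, so $|u_a|\le|\hat s_a-s_a|$. If $u_a\ge0$, combine $|\hat\pi_a-\pi_a|\le|\hat s_a-s_a|/(s_a^++\omega)$ with $u_a\le s_a^++\omega$. □
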